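\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\eq}{\doteq}
\newcommand{\eqbydef}{\triangleq}
\newcommand{\fun}{\mathit{fun}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{The Size of Unification Certificates\\ in Matching Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Size of Unification Certificates in Matching Logic}
\institute{}
\maketitle

\begin{abstract}
In Matching Logic with injective constructors, the conjunction of two
unifiable term patterns is equivalent to one of them constrained by their
most general unifier. A formal proof of this equivalence is a
\emph{certificate} for the unification. We determine how large certificates
have to be. We fix a finite one-sorted signature, use Ro\c{s}u's proof system
with all propositional tautologies as axioms, and count symbols without
sharing. We prove that every such equivalence of size $N$ has a certificate
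of size $O(N\log N)$. If the signature has two unary symbols or a symbol of
greater arity, then this bound is optimal. Over these signatures,
certificates that never generalise a lemma, such as those of Arusoaie and
Lucanu, have optimal worst-case size $\Theta(N^2)$. They can be made linear
if repeated subpatterns are stored only once.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Matching Logic~\cite{rosu} (ML for short) is a logic for defining programming
languages and verifying programs. Its formulas, the \emph{patterns}, denote
sets of values, and terms are patterns too. Hence two terms can be conjoined,
and $t_1\land t_2$ denotes the values that match both. A prover prefers to
replace this conjunction by a single term and a constraint. Arusoaie and
Lucanu~\cite{al} showed that, when the constructors are injective and $\sigma$
is the most general unifier computed by the Martelli--Montanari rules,
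\[
  t_1\land t_2\;\leftrightarrow\;t_1\land\phi^\sigma ,
\]
where $\phi^\sigma$ is the conjunction of the bindings of $\sigma$. They also
turned each run of the algorithm into a proof of this equivalence. Such a
\emph{certificate} removes the algorithm from the trusted part of the prover.

Unification takes linear time~\cite{pw}, but the checker has to read the
certificate. So we ask: \emph{how long is the shortest certificate}, whatever
algorithm produces it?

Take $t_1=g^n(x)$ and $t_2=g^n(y)$. A certificate that follows the algorithm
writes down $g^k(x)=g^k(y)$ for every $k\le n$, which takes quadratically many
symbols. The quantifier rules do better. Once
\[
  g^k(x)=g^k(y)\;\rightarrow\; x=y
\]
is proved, we can generalise it, instantiate it at $g^k(x)$ and $g^k(y)$, and
obtain the same lemma for $2k$.

It is less clear that this idea survives in general. In the system
\[
  x_0\eq g^n(y),\qquad x_0\eq g(x_1),\qquad x_1\eq g(x_2),\qquad\ldots
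\]
a long term is consumed one symbol at a time. In a larger problem, each of the
short equations may emerge only after the previous one has been used to take
apart some other long term. Naming all subterms by fresh variables does not
solve the difficulty: the quantifier rules remove one name at a time, and each
removal copies the whole line.

\paragraph{Contributions.}
We work over a fixed finite one-sorted signature, in the proof system
of~\cite{rosu}, where every propositional tautology is an axiom. Let $N$ be
the size of the equivalence to be certified.

We show that unifiable terms always have certificates of size $O(N\log N)$.
The pattern $\phi^\sigma$ can be exponentially larger than the terms, but the
result also covers triangular forms. With a suitable one, the certificate has
size $O(n\log n)$ for $n=|t_1|+|t_2|$. The main idea is to prove, for each
input term separately, a lemma of \emph{linear} size that records everything
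the term contributes to the run. The interaction between the terms is then
purely propositional.

Next, we show that the logarithm cannot be removed if the signature has two
unary symbols or a symbol of greater arity. The lower bound holds for explicit
terms and for arbitrary proofs in the complete system.

Finally, we consider \emph{direct} certificates, which may use term instances
of the axioms but never generalise. The certificates of~\cite{al} are of this
kind. For the signatures just mentioned, the optimal worst-case sizes are as
follows.

\begin{center}
\begin{tabular}{|l|l|c|l|}
\hline
Certificates & What is counted & Size & Result\\
\hline
arbitrary & symbols & $\Theta(N\log N)$ &
  Theorems~\ref{th:upper} and~\ref{th:lower}\\
direct & symbols & $\Theta(N^2)$ & Theorem~\ref{th:direct}\\
direct & distinct subpatterns & $O(N)$ & Theorem~\ref{th:direct}\\
\hline
\end{tabular}
\end{center}

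\subsubsection{Paper organisation.}
Section~\ref{sec:prelim} fixes the notation and the proof system.
Section~\ref{sec:trees} builds short proofs about a single term, and
Section~\ref{sec:generating} assembles them into certificates.
Section~\ref{sec:optimal} proves the lower bound and treats direct
certificates. Section~\ref{sec:concl} discusses related work and the origin of
the techniques.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Syntactic Unification}

We fix a finite one-sorted signature $\Sigma$, whose symbols we call
\emph{constructors}. Constants hidden by asymptotic notation depend only on
$\Sigma$. Terms are built from variables and constructors. The \emph{size}
$|t|$ is the number of nodes of $t$, and $t_a$ is the subterm at position $a$.
The root position is $\epsilon$. We write $\lg s$ for $1+\log_2 s$.

\begin{definition}[System, Solved constraint]
A \emph{system} $P$ is a finite list of equations
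$x_1\eq s_1,\ldots,x_m\eq s_m$, where the $x_i$ are variables, not necessarily
distinct. We put $|P|=\sum_i(1+|s_i|)$ and $\phi^P\eqbydef\bigwedge_i x_i=s_i$.
A \emph{unifier} of $P$ is a substitution $\sigma$ with $x_i\sigma=s_i\sigma$
for all $i$. The system is \emph{triangular} if the $x_i$ are distinct and
$x_i$ does not occur in $s_j$ for $j\ge i$.

A \emph{solved constraint} for unifiable terms $t_1,t_2$ is a system, over the
variables of these terms, that has the same unifiers as the pair $t_1,t_2$.
\end{definition}

\noindent
An empty conjunction stands for a fixed closed tautology. The bindings of the
most general unifier $\sigma$ computed in~\cite{al} form a solved constraint
$Q$, and then $\phi^Q$ is $\phi^\sigma$.

\subsection{Matching Logic}

Patterns are built from variables, constructors and the unary
\emph{definedness} symbol $\lceil\_\rceil$, using $\neg$, $\land$ and
$\exists$. Symbols may be applied to arbitrary patterns. The other connectives
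and $\forall$ are the usual abbreviations, and
\[
 (\varphi=\varphi')\eqbydef\neg\lceil\neg(\varphi\leftrightarrow\varphi')\rceil,
 \qquad
 (x\in\varphi)\eqbydef\lceil x\land\varphi\rceil .
\]
In a model $M$, under a valuation of the variables, a pattern denotes a subset
of $M$. Variables denote singletons, symbols act pointwise, and $\neg$,
$\land$, $\exists$ are complement, intersection and union. A pattern
\emph{holds} if it denotes $M$. Every ordinary algebra is a model, in which
$\lceil\varphi\rceil$ denotes $M$ if $\varphi$ denotes a nonempty set, and
$\emptyset$ otherwise.

We use the proof system in Figure~\ref{fig:system}, numbered as in~\cite{al}.
A \emph{proof} is a sequence of lines, and a line may be used any number of
times. Ro\c{s}u~\cite{rosu} proved that the system is sound and complete:
from axioms that include $\lceil x\rceil$, it proves exactly the patterns that
hold, under all valuations, in all models of those axioms.

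\begin{figure}[t]
\centering\small
\begin{tabular}{|ll|}
\hline
R1 & all instances of propositional tautologies\\
R2 & from $\varphi_1$ and $\varphi_1\to\varphi_2$ infer $\varphi_2$\\
R3 & $(\forall x.\varphi_1\to\varphi_2)\to(\varphi_1\to\forall x.\varphi_2)$,
     with $x$ not free in $\varphi_1$\\
R4 & from $\varphi$ infer $\forall x.\varphi$\\
R5 & $(\forall x.\varphi)\land(\exists y.\varphi'=y)\to\varphi[\varphi'/x]$,
     with $y$ not free in $\varphi'$\\
R5$'$ & $\exists y.\,x=y$\\
R6 & $\varphi=\varphi$\\
R7 & $\varphi_1=\varphi_2\land\varphi[\varphi_1/x]\to\varphi[\varphi_2/x]$\\
R8 & from $\varphi$ infer $\forall x.\,x\in\varphi$, and conversely,
     with $x$ not free in $\varphi$\\
R9 & $(x\in y)=(x=y)$\\
R10 & $(x\in\neg\varphi)=\neg(x\in\varphi)$\\
R11 & $(x\in\varphi_1\land\varphi_2)=((x\in\varphi_1)\land(x\in\varphi_2))$\\
R12 & $(x\in\exists y.\varphi)=\exists y.(x\in\varphi)$, with $x,y$ distinct\\
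R13 & $(x\in h(..,\varphi_i,..))=\exists y.(y\in\varphi_i\land x\in h(..,y,..))$,
      with $h$ a symbol, $y$ fresh\\
\hline
\end{tabular}
\caption{The proof system of~\cite{rosu}.}
\label{fig:system}
\end{figure}

Let $\fun(t)\eqbydef\exists\xi.\,t=\xi$, where $\xi$ is a reserved variable.
As in~\cite{al}, the axiom set $F$ consists of $\lceil x\rceil$ and, for each
constructor $f$, the patterns $\fun(f(x_1,\ldots,x_m))$ and
\[
 f(x_1,\ldots,x_m)=f(y_1,\ldots,y_m)\to x_1=y_1\land\cdots\land x_m=y_m
 \qquad\text{(injectivity).}
\]
The pattern
\begin{equation}
 x\land y\;\leftrightarrow\;x\land(x=y) \label{eq:meet}
\end{equation}
holds in all models of $F$, so it has a proof from $F$. Let $F^*$ consist of
all patterns obtained from $F$, R5$'$, R9 and~\eqref{eq:meet} by substituting
terms for free variables.

\begin{definition}[Certificate]
Let $Q$ be a solved constraint for $t_1,t_2$. A \emph{certificate} for $Q$ is
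a proof from $F$ of
\begin{equation}
 t_1\land t_2\;\leftrightarrow\;t_1\land\phi^Q . \label{eq:goal}
\end{equation}
A \emph{direct certificate} is a proof of~\eqref{eq:goal} from $F^*$ that uses
neither R4 nor R8. The \emph{size} of a proof is the total number of nodes in
its lines, after expanding abbreviations. A variable counts as one node.
\end{definition}

\noindent
The strategy of~\cite{al} needs only R1, R2, R6, R7 and term instances of
injectivity and of~\eqref{eq:meet}. Once its hypotheses are discharged, it
yields direct certificates. In the proofs that we construct, $=$ and
$\leftrightarrow$ are nested to bounded depth, so expanding abbreviations
changes sizes only by a constant factor.

\section{From Balanced Trees to Short Proofs}
\label{sec:trees}

The \emph{cost} of a derivation is the total size of the lines that it adds to
a proof. The variables of the axioms, and all variables called fresh, are kept
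apart from those of the problem. An \emph{elementary step} derives one of the
following:
\begin{enumerate}
\item a tautological consequence of boundedly many earlier lines (R1, R2);
\item $\psi[t/z]$ from $\psi$ and $\fun(t)$ (R4, R5);
\item $\chi\to\exists z.\psi$ from $\chi\to\psi$, or $(\exists z.\psi)\to\chi$
 from $\psi\to\chi$ when $z$ is not free in $\chi$ (R3--R5$'$);
\item an instance of R7, reflexivity, symmetry, transitivity, or congruence
 for one constructor (R6, R7);
\item $\fun(f(t_1,\ldots,t_m))$ or an instance of injectivity, given $\fun$
 for the arguments.
\end{enumerate}
Each takes boundedly many lines, and its cost is linear in the size of its
premises and conclusion. In step~3 and in Definition~\ref{def:test} we read
$\exists$ as $\neg\forall\neg$, so that R3--R5 apply literally.

Collecting many lines into one is not an elementary step, and we have to
account for it.

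\begin{lemma}
\label{lem:conj}
Suppose that $\psi_1,\ldots,\psi_k$ have been derived, that $|\psi_i|=O(w_i)$
with $w_i\ge1$, and that $\sum_i w_i\le W$. Then $\bigwedge_i\psi_i$ can be
derived at cost $O(\sum_i w_i\lg(W/w_i))$.
\end{lemma}

\begin{proof}
By Kraft's inequality, some binary tree with $k$ leaves has its $i$th leaf at
depth at most $\lceil\log_2(W/w_i)\rceil$. Conjoin the patterns along this
tree, using one elementary step at each branching node. One more step regroups
the result. \qed
\end{proof}

\subsection{Decompositions}

Let $U$ be a finite rooted tree and $U_a$ the set of descendants of $a$,
including $a$. A \emph{cluster} is a set $K=U_a$, or a set
$K=U_a\setminus U_b$ with $b$ strictly below $a$. We call $a$ its \emph{top}
and $b$ its \emph{gap}. A \emph{pivot} of $K$ is a node $v\in K$, required to
be an ancestor of the gap if there is one. Removing $v$ leaves the
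\emph{upper part} $U_a\setminus U_v$ and the \emph{lower parts} $K\cap U_{v'}$,
for the children $v'$ of $v$. We discard empty parts; the others are clusters.

A \emph{decomposition} of $U$ chooses a pivot of $U$ and, recursively, a pivot
of each part. Thus every node is the pivot of exactly one cluster.

\begin{lemma}
\label{lem:balance}
Let the nodes of $U$ have positive weights $w(v)$ with sum $W$. There is a
decomposition in which every node $v$ lies in at most $2\lg(W/w(v))$ clusters,
and no leaf whose weight is the minimum node weight is a gap.
\end{lemma}

\begin{proof}
In a cluster $K$, choose the deepest admissible pivot $v$ such that
$w(K\cap U_v)>w(K)/2$. If $K$ has no gap, all its parts weigh at most
$w(K)/2$. If it has a gap, the same holds for the upper part and for the lower
part leading to the gap, and the other parts have no gap. So the weight halves
every two levels, which gives the bound. A gap is always the pivot of a
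cluster with a nonempty upper part, whereas a leaf of minimum weight is chosen
only in a singleton. \qed
\end{proof}

\subsection{Tests}

A \emph{frame} $c$ is a variable-free term with a constructor at the root,
in which some leaves are \emph{holes}, numbered $1,\ldots,k$ ($k\ge0$). A
\emph{filling} is a term $u=c[s_1,\ldots,s_k]$. It gives hole $i$ the weight
$w_u(i)=|s_i|$ and every other node of $c$ the weight $1$. Put
\[
 H(u)=\sum_{v\in c}w_u(v)\,\lg\frac{|u|}{w_u(v)} .
\]
A decomposition of $c$ \emph{suits} $u$ if every node $v$ lies in at most
$4\lg(|u|/w_u(v))$ clusters. In that case $\sum_K w_u(K)\le4H(u)$.

\begin{lemma}
\label{lem:two}
For any two fillings $u,u'$ of a frame, some decomposition suits both.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:balance} to the weights $w_u/|u|+w_{u'}/|u'|$, whose sum
is $2$, and use $2\lg(2s)\le4\lg s$ for $s\ge1$. \qed
\end{proof}

Fix variables $y_1,\ldots,y_k$, not necessarily distinct, and a set $A$ of
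holes. We need a pattern saying that $x$ has the form $c[\ldots]$, with $y_i$
in each hole $i\in A$. We nest its quantifiers along a decomposition, so that
only boundedly many have to be opened at once.

\begin{definition}[Test]
\label{def:test}
Let $\D$ be a decomposition of $c$. For each node $v$ take a fresh variable
$z_v$, and let $\lambda_v$ be
\begin{itemize}
\item $z_v=f(z_{v_1},\ldots,z_{v_m})$, if $v$ has symbol $f$ and children
 $v_1,\ldots,v_m$;
\item $z_v=y_i$, if $v$ is a hole $i\in A$;
\item $z_v=z_v$, if $v$ is any other hole.
\end{itemize}
For a cluster $K$ with pivot $v$, put
\[
 M_K\eqbydef\exists\bar z.\Bigl(\lambda_v\land
   \bigwedge_{K'\text{ a part of }K}M_{K'}\Bigr),
\]
where $\bar z$ lists the variables of $v$ and of its children, except those of
the top and the gap of $K$. The \emph{test} $M^{\D,A}(x)$ is
$M_c[x/z_\epsilon]$.
\end{definition}

\noindent
The size of $M_K$ is $O(|K|)$. Among the variables $z_v$, only those of the
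top and the gap are free in it.

\begin{lemma}
\label{lem:test}
Let $\D$ suit $u=c[s_1,\ldots,s_k]$. From the patterns $\fun(s_i)$ one can
derive, at cost $O(H(u))$, the pattern $\fun(u)$ and
\begin{gather}
 x=u\;\to\;\Bigl(M^{\D,A}(x)\leftrightarrow\bigwedge_{i\in A}y_i=s_i\Bigr),
   \label{eq:test}\\
 M^{\D,\{1,\ldots,k\}}(x)\;\leftrightarrow\;x=c[y_1,\ldots,y_k],
   \label{eq:full}\\
 c[y_1,\ldots,y_k]=u\;\leftrightarrow\;\bigwedge_{i=1}^k y_i=s_i .
   \label{eq:dec}
\end{gather}
\end{lemma}

\begin{proof}
Let $q$ be fresh. For a cluster $K$ with top $a$ and gap $b$, let $u_K(q)$ be
the subterm of $u$ at $a$, with the subterm at $b$ replaced by $q$. Let $E_K$
be the conjunction of the equations $y_i=s_i$ for $i\in A\cap K$. Working from
small clusters to large ones, we derive $\fun(u_K(q))$ and
\begin{equation}
 z_a=u_K(q)\;\to\;(M_K\leftrightarrow E_K\land z_b=q). \label{eq:cluster}
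\end{equation}
If $K$ has no gap, $q$ and the conjunct $z_b=q$ are absent.

Let $v$ be the pivot. When $e$ is $v$ or a child of $v$, write $p_e$ for the
subterm of $u_K(q)$ at the node $e$. For a child, $p_e$ is either $q$ or the
term of a lower part. The term $p_v$ is either some $s_i$ or a constructor
applied to these terms. So we obtain $\fun(p_v)$. If there is an upper part
$K_0$, then $u_K(q)$ is $u_{K_0}(p_v)$. Substituting $p_v$ for $q$ in the two
patterns for $K_0$ gives $\fun(u_K(q))$ and
\begin{equation}
 z_a=u_K(q)\;\to\;(M_{K_0}\leftrightarrow E_{K_0}\land z_v=p_v).
 \label{eq:upperpart}
\end{equation}

Now assume $z_a=u_K(q)$ and the body of $M_K$. We get $z_v=p_v$, immediately
if $v=a$, and otherwise by~\eqref{eq:upperpart}, which also gives $E_{K_0}$.
If $v$ is a hole $i\in A$, then $\lambda_v$ yields $y_i=s_i$. If $v$ has
children, then $\lambda_v$ and injectivity yield $z_e=p_e$ for each child $e$.
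With~\eqref{eq:cluster} for the lower parts, we obtain the rest of
$E_K\land z_b=q$. Quantifying the variables $\bar z$ proves one direction.

Conversely, assume $z_a=u_K(q)$, $E_K$ and $z_b=q$, and also $z_e=p_e$ for
each $z_e$ in $\bar z$. Then $z_e=p_e$ holds for $v$ and all its children.
This gives $\lambda_v$, by congruence or from $E_K$. It also gives $M_{K'}$
for every part $K'$, by~\eqref{eq:cluster} and~\eqref{eq:upperpart}. Hence
$M_K$ follows. We remove each extra assumption by substituting $p_e$ for
$z_e$.

Since arities are bounded, we have used boundedly many elementary steps, on
patterns of size $O(w_u(K))$. The total cost is therefore $O(H(u))$, and the
largest cluster gives~\eqref{eq:test}.

For~\eqref{eq:full}, let $A$ contain all holes and put $d=c[y_1,\ldots,y_k]$.
We derive $\fun(d_K(z_b))$ as above, and
$M_K\leftrightarrow z_a=d_K(z_b)$ by the same induction. Indeed, the
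equivalences for the parts turn the body of $M_K$ into boundedly many
equations. Each variable in $\bar z$ is the left side of one of them and
occurs once in another. Eliminating these variables, children first, leaves
$z_a=d_K(z_b)$, at cost $O(|K|)$.

Finally, combine~\eqref{eq:test} and~\eqref{eq:full} for a fresh $x$, and
substitute $u$ for $x$. This gives~\eqref{eq:dec}. \qed
\end{proof}

\subsection{Marked Terms}

\begin{definition}[Marking]
A \emph{marking} of a term $T$ is a set of positions, the \emph{marks}, that
contains the root and all variable occurrences. Each mark $a$ has a variable
$x_a$ as its \emph{label}. The \emph{children} of a mark are the nearest marks
below it.

A mark $a$ is \emph{inner} if $T_a$ is not a variable. Cutting $T_a$ at the
children $b_1,\ldots,b_k$ then gives a frame $c_a$, and we put
\[
 J_a\eqbydef(x_a=c_a[x_{b_1},\ldots,x_{b_k}]).
\]
For a variable occurrence $a$, we put $J_a\eqbydef(x_a=T_a)$.
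\end{definition}

Give an inner mark the weight $\omega(a)=|c_a|$ and a variable occurrence the
weight $1$. Decompose the tree of marks by Lemma~\ref{lem:balance}, and fix a
fresh variable $z$. For a cluster $K$, let $T_K$ be the subterm of $T$ at the
top, with the subterm at the gap, if any, replaced by $z$. Every node of $T_K$
is counted once or twice in $\omega(K)$, so
\[
 |T_K|\le\omega(K)\le2|T_K|,\qquad \sum_K\omega(K)=O(|T|\lg|T|).
\]
If the inner mark $a$ is the pivot of $K$, its \emph{local filling}
$u^a=c_a[s_1,\ldots,s_k]$ is the subterm of $T_K$ at $a$. Each $s_i$ is either
$z$ or $T_{K'}$ for a lower part $K'$. By Lemma~\ref{lem:balance}, a variable
occurrence is never a gap. Therefore:
\begin{equation}
 \text{if $T_a$ has a variable in hole $i$ of $c_a$, then $s_i$ is that
 variable.} \label{eq:keep}
\end{equation}

\begin{lemma}
\label{lem:sum}
The sum of $H(u^a)$ over the inner marks is $O(|T|\lg|T|)$.
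\end{lemma}

\begin{proof}
The nodes of $c_a$ that are not holes, and a hole filled with $z$, contribute
at most $|c_a|\lg|T|$ to $H(u^a)$. These amounts add up to at most
$2|T|\lg|T|$. A hole filled with $T_{K'}$, where $K'$ is a lower part of $K$,
contributes at most
\[
 \omega(K')\Bigl(2+\log_2\frac{\omega(K)}{\omega(K')}\Bigr).
\]
Charge this to the marks of $K'$ in proportion to their weights. The clusters
containing a mark $e$ form a chain of length $O(\lg|T|)$, along which the
logarithms telescope. So $e$ is charged $O(\omega(e)\lg|T|)$. \qed
\end{proof}

The next lemma is the central tool. Its second part lets us descend through
$T$ in stages, supplying $J_a$ only when it becomes known, without writing the
large equations $x_a=T_a$.

\begin{lemma}
\label{lem:marked}
Let $T$ be a marked term.
\begin{enumerate}
\item At cost $O(|T|\lg|T|)$ one can derive all the patterns $\fun(T_K)$,
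 including $\fun(T)$, and
 \begin{equation}
  \bigwedge_a J_a\;\to\;x_\epsilon=T. \label{eq:fold}
 \end{equation}
\item Suppose that $x_a=u^a\to G_a$ has been derived for each inner mark $a$,
 where $G_a$ has size $O(|c_a|)$ and does not contain $z$. Put
 $L_a\eqbydef J_a$ for a variable occurrence, and
 \[
  L_a\eqbydef G_a\land\Bigl(J_a\to\bigwedge_{b\text{ a child of }a}L_b\Bigr)
 \]
 for an inner mark. At further cost $O(|T|\lg|T|)$ one can derive
 \begin{equation}
  x_\epsilon=T\;\to\;L_\epsilon. \label{eq:unfold}
 \end{equation}
\end{enumerate}
Both \eqref{eq:fold} and \eqref{eq:unfold} have size $O(|T|)$.
\end{lemma}

\begin{proof}
For a cluster $K$ with top $a$ and gap $b$, let $L_K$ be $L_a$ with the
occurrence of $L_b$ that belongs to $b$ replaced by $x_b=z$. We derive
\[
 \fun(T_K),\qquad
 \bigwedge_{e\in K}J_e\land x_b=z\;\to\;x_a=T_K,\qquad
 x_a=T_K\;\to\;L_K .
\]
If there is no gap, we omit $x_b=z$ and take $L_K=L_a$. All three patterns
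have size $O(\omega(K))$. Only the third will use the hypothesis of part~2.

Let $v$ be the pivot of $K$. We first treat the cluster $K^-$ formed by $v$
and the lower parts. If $v$ is a variable occurrence, its three patterns are
R5$'$ and two tautologies. Otherwise $T_{K^-}$ is $u^v=c_v[s_1,\ldots,s_k]$.
Let $b_1,\ldots,b_k$ be the children of $v$. Lemma~\ref{lem:test} gives
$\fun(u^v)$ and
\[
 c_v[x_{b_1},\ldots,x_{b_k}]=u^v\;\leftrightarrow\;\bigwedge_i x_{b_i}=s_i .
\]
By symmetry and transitivity,
$J_v\to(x_v=u^v\leftrightarrow\bigwedge_i x_{b_i}=s_i)$. Conjoin the patterns
for the lower parts by Lemma~\ref{lem:conj}, with weights $|s_i|$ and
$W=|u^v|$. The two implications for $K^-$ are tautological consequences of
these lines and of $x_v=u^v\to G_v$. So far the cost is $O(H(u^v))$.

If there is an upper part $K_0$, substitute $T_{K^-}$ for $z$ in its three
patterns. The variable $z$ occurs at most twice in each, so the results have
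size $O(\omega(K))$. Together with the patterns for $K^-$, they tautologically
imply those for $K$. For the third pattern, this uses the fact that $x_v=z$
occurs positively in $L_{K_0}$.

Summing over the clusters and applying Lemma~\ref{lem:sum} gives the bound.
\qed
\end{proof}

\section{Generating Certificates}
\label{sec:generating}

Let $P$ be a unifiable system whose unifiers all unify a system $Q$. We prove
$\phi^P\to\phi^Q$ in two stages, passing through a system of the following
kind.

\begin{definition}[Reduced system]
A triangular system $S$ is \emph{reduced} if there is an idempotent map $r$
from variables to variables, whose values are called \emph{representatives},
such that $S$ consists of the equations $x\eq r(x)$ for $x\ne r(x)$ and at
most one \emph{binding} $x\eq d$ for each representative $x$, with $d$ not a
variable.
\end{definition}

\subsubsection{Stage 1.}
We solve $P$ by computing common parts, as in the multiequation algorithm of
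Martelli and Montanari~\cite{mm}. The terms communicate through tests.

\begin{example}
Let $P$ be $x\eq f(y_1,s),\ x\eq f(s',y_2)$, where $s$ and $s'$ are large.
The first equation supplies a test $I_1$ equivalent to
$\exists z'.\,x=f(y_1,z')$. The second supplies $I_1\to I_2$, where $I_2$ is
equivalent to $x=f(y_1,y_2)$. Neither test mentions $s$ or $s'$. Once
$x=f(y_1,y_2)$ is known, \eqref{eq:unfold} lets us continue inside $s$ with
the label $y_2$, and inside $s'$ with the label $y_1$.
\end{example}

\begin{lemma}
\label{lem:stage1}
Let $P$ be a unifiable system with $|P|\le N$. There is a reduced system $S$
of size $O(N)$, over the variables of $P$ and with the same unifiers, such
that $\phi^P\to\phi^S$ has a proof from $F$ of size $O(N\lg N)$.
\end{lemma}

\begin{proof}
\emph{The marking.} We mark the right sides of $P$, regarding their sets of
positions as disjoint and writing $T_a$ for the subterm at $a$. Initially only
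the roots are marked, each labelled by the left side of its equation. Each
marked variable occurrence $a$ contributes an \emph{edge} between the
variables $x_a$ and $T_a$. An inner mark is \emph{open} until it is processed.
Throughout, every unifier of $P$ unifies $x_a$ and $T_a$ for every mark $a$.

Fix a unifier $\sigma$. While there is an open mark, perform the following
\emph{round}. Choose an open mark $a$ with $|T_a\sigma|$ maximal. Let $X$ be
the connected component of $x_a$, and let $a_1,\ldots,a_m$ be the open marks
with labels in $X$. The terms $T_{a_j}$ have the same $\sigma$-instance. Hence
they are fillings of one frame $c$, whose holes are the topmost positions
where at least one of them has a variable. For each hole $i$, choose $j(i)$
such that $T_{a_{j(i)}}$ has a variable $y_i$ there. Mark hole $i$ in every
$T_{a_j}$ with the label $y_i$. The marks $a_j$ are now processed, and the
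invariant is preserved.

New labels and newly marked subterms have smaller $\sigma$-instances than the
variables of $X$, both in this round and in all later ones. So no new edge
touches $X$ and no new label lies in $X$. Thus $X$ is a component of the final
graph, and it is processed only once. When no open mark remains, all variable
occurrences are marked, and $c_{a_j}=c$ in each round.

Choose a representative in every component. Let $S$ consist of the equations
$x\eq r(x)$ for $x\ne r(x)$ and, for each round, the binding
$r_X\eq c[\bar y]$, where $r_X$ represents $X$. Its size is $O(N)$. It is
triangular when ordered by decreasing $\sigma$-size of the left sides, with
bindings last among equations of equal size. Every unifier of $P$ unifies $S$
by the invariant. Conversely, a unifier of $S$ solves every equation $J_a$.
By induction from the leaves, it unifies $P$.

\smallskip\noindent
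\emph{The lemmas for the terms.} Apply Lemma~\ref{lem:marked}(1) to each right
side. Consider a round, and put $A_j=\{i\mid j(i)\le j\}$. By
Lemma~\ref{lem:two}, choose a decomposition $\D_j$ of $c$ that suits $u^{a_j}$
and, if $j<m$, also $u^{a_{j+1}}$. Let $I_0$ be the empty conjunction, and for
$1\le j\le m$ put
\[
 I_j\eqbydef M^{\D_j,A_j}(r_X),\qquad
 G_{a_j}\eqbydef(x_{a_j}=r_X\land I_{j-1}\to I_j).
\]
These patterns have size $O(|c|)$ and do not contain $z$.

Write $u^{a_j}=c[s_1,\ldots,s_k]$. Under the assumption $r_X=u^{a_j}$,
formula~\eqref{eq:test} makes $I_{j-1}$ equivalent to
$\bigwedge_{i\in A_{j-1}}y_i=s_i$, and $I_j$ to $\bigwedge_{i\in A_j}y_i=s_i$.
By~\eqref{eq:keep}, the additional conjuncts of the latter are of the form
$y_i=y_i$. We collect them by Lemma~\ref{lem:conj}, with weights $1$ and
$W=|u^{a_j}|$. This derives $x_{a_j}=u^{a_j}\to G_{a_j}$ at cost
$O(H(u^{a_j}))$.

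By Lemmas~\ref{lem:test}--\ref{lem:marked}, we can therefore derive all of the
following at total cost $O(N\lg N)$:
\begin{enumerate}
\item[(a)] the pattern~\eqref{eq:unfold} for each equation of $P$;
\item[(b)] for each round, $I_m\to r_X=c[\bar y]$, which comes
 from~\eqref{eq:full}, and the transitivity instances
 $x_{a_j}=r_X\land r_X=c[\bar y]\to J_{a_j}$;
\item[(c)] the instances of reflexivity, symmetry and transitivity that derive
 all equations $x=r(x)$ from the edges, along a spanning tree of each
 component.
\end{enumerate}
These patterns have total size $O(N)$. So Lemma~\ref{lem:conj} conjoins them
at cost $O(N\lg N)$.

\smallskip\noindent
\emph{The propositional step.} We claim that this conjunction tautologically
implies $\phi^P\to\phi^S$. Take a truth assignment satisfying it and $\phi^P$.
We show that every $L_a$ is true, in the order in which the marks were
created. For the roots, use~(a). In a round, all edges of $X$ come from
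earlier marks, so their equations are true. By~(c), $x=r_X$ is true for all
$x\in X$. The patterns $G_{a_j}$ then make $I_1,\ldots,I_m$ true in turn.
By~(b), the binding of $r_X$ and all the $J_{a_j}$ are true. Hence the
patterns $L_{a_j}$ give $L_b$ for every new mark $b$. At the end all bindings
and all edges are true, and~(c) gives the rest of $\phi^S$. \qed
\end{proof}

\subsubsection{Stage 2.}
Substituting the solution of $S$ into $Q$ could produce exponentially large
terms. Instead, we compare terms only down to the nearest subterms that have
a name.

\begin{lemma}
\label{lem:stage2}
Let $S$ be reduced, let every unifier of $S$ unify $Q$, and let
$|S|+|Q|\le N$. Then $\phi^S\to\phi^Q$ has a proof from $F$ of size
$O(N\lg N)$.
\end{lemma}

\begin{proof}
Back-substitution in $S$ gives a unifier $\theta$ that fixes every
representative without a binding. Call a term \emph{named} if it is $y\theta$
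for a variable $y$ of $S$ or $Q$. For each named $t$, choose a representative
$\nu(t)$ with $\nu(t)\theta=t$. If $t$ is not a variable, obtain $\kappa(t)$
from $t$ by replacing each topmost proper named subterm $t'$ by $\nu(t')$. The
\emph{name equations} of $t$ are $\nu(t)=y$, for the variables $y$ with
$y\theta=t$, and also $\nu(t)=\kappa(t)$ if $t$ is not a variable.

For each equation $x\eq T$ of $S$ or $Q$, mark the positions $a$ for which
$T_a\theta$ is named, using the label $\nu(T_a\theta)$. This marks the root,
since $T\theta=x\theta$, and all variable occurrences. Every $J_a$ is a name
equation of $T_a\theta$. This is clear at a variable occurrence. At an inner
mark, any position of $T_a\theta$ that is not a position of $T_a$ lies below a
variable occurrence, whose instance is already named. So the topmost proper
named subterms are exactly at the children of $a$, and the right side of $J_a$
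is $\kappa(T_a\theta)$.

For each equation $x\eq T$ of $Q$, Lemma~\ref{lem:marked}(1) gives
\begin{equation}
 \bigwedge_a J_a\;\to\;\nu(x\theta)=T. \label{eq:q}
\end{equation}
For each binding $x\eq d$ of $S$, apply the same lemma with a fresh label at
the root, and then substitute $\kappa(x\theta)$ for this label. The lemma also
provides $\fun(\kappa(x\theta))$, and $|\kappa(x\theta)|\le|d|$. We obtain
\begin{equation}
 \bigwedge_{a\ne\epsilon}J_a\;\to\;\kappa(x\theta)=d. \label{eq:s}
\end{equation}

Assume $\phi^S$. We deduce the name equations of $t$ by induction on $|t|$.
If $t$ is a variable and $y\theta=t$, then $r(y)$, $t$ and $\nu(t)$ are the
same variable, so $\nu(t)=y$ follows. Otherwise, every representative $x$ with
$x\theta=t$ has a binding $x\eq d$. The premises of~\eqref{eq:s} are name
equations of smaller terms, so we get $x=\kappa(t)$. In particular
$\nu(t)=\kappa(t)$, and hence $\nu(t)=x$ for each such $x$. The equations
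$y=r(y)$ give the remaining name equations. Finally, \eqref{eq:q} and
$\nu(x\theta)=x$ give each equation of $Q$.

Besides~\eqref{eq:q} and~\eqref{eq:s}, this argument uses only propositional
reasoning and instances of reflexivity, symmetry and transitivity. There are
boundedly many instances for each variable or equation, of size linear in the
size of that variable or equation. All these patterns have total size $O(N)$
and are derived at cost $O(N\lg N)$. Conjoin them by Lemma~\ref{lem:conj} and
finish with one elementary step. \qed
\end{proof}

We can now prove the upper bound.

\begin{theorem}[Short certificates]
\label{th:upper}
Let $t_1,t_2$ be unifiable terms and let $n=|t_1|+|t_2|$.
\begin{enumerate}
\item Every solved constraint $Q$ has a certificate of size $O(N\log N)$,
 where $N=n+|Q|$.
\item Some triangular solved constraint has size $O(n)$, and hence a
 certificate of size $O(n\log n)$.
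\end{enumerate}
\end{theorem}

\begin{proof}
We first derive $(t_1=t_2)\leftrightarrow\phi^Q$. If one of the terms is a
variable, their equation, suitably oriented, is a system $P$. We then apply
Lemmas~\ref{lem:stage1} and~\ref{lem:stage2} from $P$ to $Q$ and from $Q$ to
$P$. Otherwise, take a fresh variable $x_0$ and let $P$ be
$x_0\eq t_1,\ x_0\eq t_2$. The two lemmas give
\[
 x_0=t_1\land x_0=t_2\;\to\;\phi^Q
 \qquad\text{and}\qquad
 \phi^Q\land x_0=t_1\;\to\;x_0=t_2 .
\]
Lemma~\ref{lem:marked}(1) gives $\fun(t_1)$ and $\fun(t_2)$, so we may
substitute $t_1$ for $x_0$. In both cases, instantiating~\eqref{eq:meet} at
$t_1,t_2$ and taking a tautological consequence yields~\eqref{eq:goal}.

For part~2, take the system $S$ that Lemma~\ref{lem:stage1} constructs from
$P$. If $x_0$ was introduced, it lies on no edge and occurs in $S$ only as the
left side of its binding. Deleting this binding gives the required
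constraint. \qed
\end{proof}

\begin{remark}
Rule R1 does not hide a hard verification problem in these certificates.
Apart from instances of finitely many fixed tautologies, we need it only to
regroup conjunctions, to weaken a positive occurrence, and for forward
chaining. Unit propagation verifies each of these uses.
\end{remark}

\section{Optimality}
\label{sec:optimal}

\subsection{Arbitrary Certificates}

In the syntax tree of a pattern, label the edge from a constructor $f$ to its
$i$th argument by $(f,i)$, and leave all other edges unlabelled. An
\emph{occurrence} of a word of labels is a downward path that spells it. Fix
distinct variables $x,y,x'$. For a word $w$, let $w(x)$ be the term in which a
path spelling $w$ leads from the root to $x$, and all arguments off this path
are $x'$. Define $w(y)$ likewise.

The unifiers of $w(x)$ and $w(y)$ are those of $x$ and $y$. Since
$\{y\mapsto x\}$ is one of them and the identity is not, every solved
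constraint $Q$ consists of equations between variables and contains $x\eq y$
or $y\eq x$. Let $\Pi$ be a proof from $F^*$ of
\begin{equation}
 w(x)\land w(y)\;\leftrightarrow\;w(x)\land\phi^Q. \label{eq:hard}
\end{equation}
Fix a justification for each line, and call the following nodes \emph{seams}:
\begin{itemize}
\item in R5 and R7, the roots of the copies inserted by the displayed
 substitutions;
\item in a member of $F^*$, the roots of the substituted terms;
\item in R13, the roots of the arguments of the displayed symbol $h$.
\end{itemize}
Other lines have no seams. No seam lies below another, so a downward path
contains at most one.

\begin{lemma}
\label{lem:seam}
Every factor $v$ of $w$ of length at least $2$ has an occurrence in $\Pi$ with
a seam as an interior node.
\end{lemma}

\begin{proof}
Suppose that $v$ has no such occurrence. Take a new unary symbol $e$. For a
pattern $\varphi$, obtain $\tau(\varphi)$ by inserting $e$ immediately above
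every node at which an occurrence of $v$ starts. Whether $e$ is inserted above
a node depends only on the subpattern at that node.

The map $\tau$ preserves free variables and commutes with the connectives, the
quantifiers and definedness. Hence it preserves all rules and axioms in
Figure~\ref{fig:system}, except possibly R5, R7 and R13. Consider a
substitution $\varphi[\psi/z]$ displayed in an instance of R5 or R7 in $\Pi$.
An occurrence of $v$ that starts at a constructor of $\varphi$ has no interior
seam, so it is already an occurrence in $\varphi$. Therefore
\[
 \tau(\varphi[\psi/z])=\tau(\varphi)[\tau(\psi)/z],
\]
and the image is an instance of the same axiom. In R13, no occurrence of $v$
starts at a displayed $h$, because its second node would be an interior seam.
So these instances are preserved too. For the same reason, a member of $F^*$
used in $\Pi$ is mapped to an instance of the same pattern by terms over
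$\Sigma\cup\{e\}$.

Take the algebra of all $\Sigma$-terms, and interpret $e$ as a constant
function. All the instances just described hold in this model. By soundness,
so does the image of~\eqref{eq:hard}. But $\tau(w(x))$ and $\tau(w(y))$ differ
only below an occurrence of $e$, so they have the same value. If $x$ and $y$
have different values, the left side denotes a singleton and the right side
denotes $\emptyset$. This is a contradiction. \qed
\end{proof}

A \emph{de Bruijn word} of order $k$ over two letters has length $2^k+k-1$ and
contains each word of length $k$ exactly once. Such words exist for
all~$k$~\cite{debruijn}.

\begin{theorem}[Lower bound]
\label{th:lower}
Suppose that $\Sigma$ has two unary symbols or a symbol of arity at least $2$.
Let $n\ge4$ and $k=\lceil\log_2n\rceil$, and let $w$ be the prefix of length
$n$ of a de Bruijn word of order $k$ over two edge labels. Then $w(x)$ and
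$w(y)$ have size $\Theta(n)$, and every certificate for any of their solved
constraints has size at least
\[
 n\ln(n/k)-n=(1-o(1))\,n\ln n .
\]
The same holds for proofs from $F^*$.
\end{theorem}

\begin{proof}
Since $F\subseteq F^*$, it suffices to consider $\Pi$ as above. A \emph{match}
is an occurrence in $\Pi$ of a factor of $w$ of length at least $k$. Any $k$
consecutive edges of a match determine its position in $w$. A node has at most
one parent, and at most one outgoing edge with a given label. It follows that
each match extends to a unique maximal match. Let $m_\ell$ be the number of
maximal matches with at least $\ell$ edges.

A maximal match with $p$ edges contains $p-k+1$ matches with $k$ edges, and a
match with $k$ edges is determined by its lowest node. Therefore
$|\Pi|\ge\sum_{\ell\ge k}m_\ell$.

For $k\le\ell\le n$, the word $w$ has $n-\ell+1$ distinct factors of length
$\ell$. By Lemma~\ref{lem:seam}, each has an occurrence with an interior seam.
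A maximal match contains at most one seam, and thus at most $\ell-1$ of these
occurrences. Hence $m_\ell\ge(n-\ell+1)/(\ell-1)$, and
\[
 |\Pi|\;\ge\;\sum_{\ell=k}^{n}\Bigl(\frac{n}{\ell-1}-1\Bigr)
 \;\ge\;n\ln(n/k)-n ,
\]
as claimed. \qed
\end{proof}

\subsection{Direct Certificates}

The construction of Section~\ref{sec:generating} relies on generalising and
instantiating lemmas. The last result measures what is lost without this.

\begin{theorem}[Direct certificates]
\label{th:direct}
\begin{enumerate}
\item Let $Q$ be a solved constraint for unifiable terms $t_1,t_2$, and let
 $N=|t_1|+|t_2|+|Q|$. Then $Q$ has a direct certificate of size $O(N^2)$, and
 a direct certificate with $O(N)$ distinct subpatterns.
\item If $\Sigma$ has a symbol of positive arity, then for every $n\ge1$ there
 are unifiable terms of size $\Theta(n)$ for which every direct certificate,
 for any solved constraint, has size at least $n^2/2$.
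\end{enumerate}
\end{theorem}

\begin{proof}
1. We redo the two stages one node at a time. We maintain a set $E$ of
equations, initially those of $P$, and the line $\phi^P\to\bigwedge E$. A
\emph{move} applies one instance of reflexivity, symmetry, transitivity,
congruence or injectivity, and may discard equations. It needs neither R4 nor
R8, and it costs $O(N)$ as long as $E$ has size $O(N)$.

In Stage~1, we keep the part of $S$ found so far, and $x_a=T_a$ for the open
marks and the marked variable occurrences. These subterms are disjoint. In a
round, derive $x=r_X$ for $x\in X$, and then $T_{a_j}=T_{a_{j+1}}$ for $j<m$.
Decompose these equations down to the holes of $c$, discarding each one after
it is decomposed. Transitivity gives the equations for the new marks. Then
build $c[\bar y]=T_{a_1}$ from the leaves by congruence, discarding
intermediate equations, and obtain the binding. The round takes $O(|X|+m|c|)$
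moves. At the end, derive $x=r(x)$ in the remaining components.

In Stage~2, we keep $S$, the name equations, and the equations of $Q$ obtained
so far. We replace each use of~\eqref{eq:q} or~\eqref{eq:s} by a traversal of
the term from the leaves. It applies congruence at each constructor and the
relevant $J_a$ at each mark, and it retains intermediate equations only for
disjoint subterms.

Altogether there are $O(N)$ moves, and $E$ always has size $O(N)$. This gives
proofs of size $O(N^2)$ of the implications in the proof of
Theorem~\ref{th:upper}. If $x_0$ was introduced there, its value under a
unifier is larger than that of any other variable of the problem. So it labels
only roots of equations whose left side is $x_0$, and it occurs boundedly
often in each line. Replacing it by $t_1$ throughout preserves both
correctness and the bound. We finish with the instance of~\eqref{eq:meet} in
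$F^*$.

All terms used by the moves are subterms of $P$, $Q$, $S$ or of the terms
$\kappa(t)$, so there are $O(N)$ of them. Let $\alpha_1,\ldots,\alpha_p$ be
the $O(N)$ instances used. Each has a direct proof with $O(1)$ further
subpatterns. The tautology
$\alpha_1\to\cdots\to\alpha_p\to(\phi^P\to\phi^Q)$ adds $O(N)$ subpatterns,
and the $p$ applications of R2 add none. Finishing as before proves the second
claim.

2. Let $f$ have positive arity, write $g(t)$ for $f(t,x',\ldots,x')$, and take
$t_1=g^n(x)$ and $t_2=g^n(y)$. For $0\le k<n$, modify the algebra of all terms
in one place: $f$ applied to $(g^k(y),x',\ldots,x')$ now returns $g^{k+1}(x)$.
Let every variable denote itself. Then $t_1$ and $t_2$ have the same value,
while $x$ and $y$ do not. So~\eqref{eq:goal} fails under this valuation.

The logical axioms hold in this model, and R2 preserves holding under a fixed
valuation. Hence a direct certificate contains a member of $F^*$ that fails.
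It must be an instance of injectivity whose premise equates two terms with
value $g^{k+1}(x)$. Evaluation in this algebra preserves the size of terms, so
these two terms have size $|g^{k+1}(x)|>k+1$. Different values of $k$
therefore give different lines, of total size at least $n^2/2$. \qed
\end{proof}

\section{Conclusions}
\label{sec:concl}

Over a fixed finite one-sorted signature with two unary symbols or a symbol of
greater arity, a successful unification can be certified in the system of
Figure~\ref{fig:system} with $O(N\log N)$ symbols, and no strategy improves
this order in the worst case. A strategy that uses only term instances of the
axioms needs quadratically many symbols, whichever unification algorithm it
follows. To do better, an implementation has to generalise lemmas or compress
its proofs, and either measure is enough.

\paragraph{Related work.}
The certificates studied here were introduced by Arusoaie and
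Lucanu~\cite{al}. Their later work~\cite{al2} generates proof objects for
antiunification and examines their size experimentally. Kurucz, Bereczky and
Horp\'acsi~\cite{kbh} prove and mechanise the derivability of the unification
equivalence in applicative ML. Flatt et al.~\cite{flatt} give algorithms that
find small congruence closure proofs. We know of no earlier tight bound on the
size of unification certificates.

The closest lower bounds concern propositional proofs with a substitution
rule. Urquhart~\cite{urquhart} proved that $\Omega(n/\log n)$ lines are needed
for certain tautologies associated with binary strings, and Buss~\cite{buss22}
proved the first superlinear bounds on the number of symbols.
Theorem~\ref{th:lower} is a bound of the same kind as Buss's. Their hard
formulas are axioms in our setting, so those results do not apply directly.
Counting the factors that cross a boundary is a known method for word
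equations and grammar compression~\cite{pr,charikar}.
Theorem~\ref{th:direct}(2) parallels the quadratic lower bound for Frege
proofs (see~\cite{buss95}).

In the upper bound, common parts and the top-down order come from the
algorithms of~\cite{mm,pw}, and the linear bound with sharing is the expected
counterpart of linear-time unification. Lemma~\ref{lem:balance} is a weighted
form of the classical balancing of expressions~\cite{brent}. What we add are
the tests and the linear-size lemmas~\eqref{eq:unfold}, which let separately
balanced terms interact at the price of a single logarithm.

\paragraph{Future work.}
As noted in~\cite{al}, R1 can be replaced by finitely many propositional
schemata. Our lower bounds remain valid after this change, but we do not claim
the upper bounds, and the optimal size is open. We also leave open the size of
certificates of \emph{non}-unifiability, which need axioms excluding clashes
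and cycles, and of certificates for unification modulo equations.

\end{document}
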